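\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{assum}{Assumption}
\newtheorem{conj}{Conjecture}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Nc}{\mathcal{N}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}

\title{Sparse Least Absolute Deviation Regression with Differential Privacy\\ at the Non-Private Phase Transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Penalized least absolute deviation (LAD) regression recovers a sparse vector exactly, despite gross errors, once the sample size crosses a sharp threshold. The guarantees of known efficient private methods ask for a sample that is larger by a factor of about $1/\epsilon$ or more. We show that this factor is unnecessary. Let $k\asymp\log(1/\delta)/\epsilon$. We develop an $(\epsilon,\delta)$-differentially private algorithm, Level-set Audit, Test, Then Emit (LATTE), which solves polynomially many convex programs. For every coercive convex penalty and every dataset, it returns the penalized LAD estimate with no error whenever $7k$ added observations cannot move that estimate. For Gaussian covariates with any covariance, it follows that privacy costs no more than $O(k^2)$ additional random outliers. In particular, private sparse recovery is possible at the Donoho--Tanner threshold itself, with the same leading constant, whenever $k=o(\sqrt{N/\log N})$ for sample size $N$. Under the planted sparse vector conjecture, no efficient algorithm can lower the exponent in $k^2$, although exhaustive search needs only $O(k)$ additional observations. We also obtain stability under small dense errors and support recovery under heavy-tailed noise.
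\end{abstract}

\section{Introduction}

Sparse regression is valued because it needs few observations. An $s$-sparse vector in $\R^p$ can be recovered from about $2s\log(p/s)$ random measurements, and the exact number needed by $\ell_1$ minimization is known \cite{DT,ALMT}. With the least absolute deviation (LAD) loss, recovery remains exact when many responses are grossly wrong \cite{CT,WM,NT}. When the observations describe people, the estimate should also be differentially private \cite{DMNS}.

Liu, Mao, Zhang and Zhang \cite{LMZZ} asked whether sparse LAD regression can be efficient, private and accurate at once. Their FRAPPE algorithm replaces the non-smooth loss by a sequence of least squares problems and perturbs each step. Its privacy cost grows with $\sqrt p$, and they left open how to avoid this without knowing $s$. Methods that do know $s$ have a privacy cost of order $s\log p/(N\epsilon)$ \cite{CWZ}, which is small only when $N\gg s\log p/\epsilon$. Privacy thus appears to multiply the very quantity that sparse regression is meant to save.

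The known lower bounds do not force this. The minimax privacy cost is proportional to the noise level, so it says nothing about the sample size at which recovery becomes possible. Moreover, the kinks of the LAD loss and the $\ell_1$ penalty can pin the estimate in place, so that changing several observations does not move it at all. Such an estimate could be published without noise. The obstacle is computational. Stability must itself be tested privately, and the direct test examines $N^{\Theta(k)}$ datasets, where $k\asymp\log(1/\delta)/\epsilon$. The general efficient substitute is subsampling, which multiplies the sample size by $k$ \cite{ST}. This leads to our question:
\emph{Can an efficient private algorithm perform sparse LAD regression with the same number of observations as the non-private estimator?}

We show that it can, and we locate the privacy level at which this stops being possible. Our contributions are as follows.
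\begin{itemize}
\item We give an efficient private stability test for penalized LAD regression with an arbitrary coercive convex penalty. On every dataset, our algorithm LATTE releases the exact estimate if $7k$ added observations cannot change it (Theorems \ref{thm:dp} and \ref{thm:instance}). Up to a constant factor, this is the guarantee of the exhaustive test. LATTE needs no bound on the data or the coefficients and does not take $s$ as input.

\item For Gaussian covariates, LATTE succeeds whenever the non-private estimator would survive $O(k^2)$ more random outliers with high probability (Theorem \ref{thm:outliers}). If $d$ is the non-private threshold for noiseless recovery, then
\[
N=d+O\big(\sqrt{d\log N}\big)+O\big(\min\{k^2\log N,\ k\sqrt{d\log N}\}\big)
\]
observations suffice (Theorem \ref{thm:threshold}). For constant $\epsilon$ and inverse-polynomial $\delta$, the privacy term is only $O(\log^3N)$.

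\item Under Cauchy-type noise on every response, LATTE recovers the support of a sufficiently strong signal from $\widetilde O(s+k\sqrt s)$ observations (Theorem \ref{thm:support}).

\item Under the planted sparse vector conjecture, efficient private recovery needs about $(sk)^{2/3}$ observations, while $2s+2k$ suffice without a time limit (Theorem \ref{thm:lower}). So $k\approx\sqrt s$ is the boundary up to which privacy is free for efficient algorithms.
\end{itemize}
Section \ref{sec:related} reviews earlier work. Section \ref{sec:alg} states the problem and the algorithm. Section \ref{sec:theory} gives the guarantees, and Section \ref{sec:conclusion} concludes. The paper is theoretical, and all proofs are in the supplementary material that follows the conclusion.

\textbf{Notation:} We write $[N]=\{1,\dots,N\}$, use $\|\cdot\|_q$ for the $\ell_q$ norm, and use $\dist$ for Euclidean distance. The subdifferential of a convex function $f$ is $\partial f$. The letter $C$ denotes a positive constant, which is absolute unless stated otherwise. The notation $\widetilde O$ hides factors logarithmic in $N$ and $p$.

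\section{Preliminaries and Related Works}\label{sec:related}

\subsection{Robust Sparse Recovery}

For a norm $f$, a vector $\beta^*$ and $\tau>0$, define
\begin{equation}\label{eq:d}
d(\tau)=\E\,\dist^2\big(g,\tau\,\partial f(\beta^*)\big),\qquad g\sim\Nc(0,I_p).
\end{equation}
Minimizing $f$ subject to $N$ noiseless Gaussian measurements recovers $\beta^*$ once $N$ slightly exceeds $\inf_\tau d(\tau)$ \cite{CRPW}. For the standard penalties, including the $\ell_1$ and nuclear norms, it fails slightly below this value \cite{ALMT}. For the $\ell_1$ norm and a vector with $s$ nonzero entries,
\begin{equation}\label{eq:dl1}
d(\tau)=s(1+\tau^2)+(p-s)\,\E(|g_1|-\tau)_+^2,
\end{equation}
and the infimum is the Donoho--Tanner threshold \cite{DT}. Exact recovery under gross errors was established in \cite{CT,WM,NT}, and its thresholds are studied in \cite{FM,MT}. Under noise with a density, $\ell_1$-penalized LAD attains the rate $\sqrt{s\log p/N}$ without moment conditions \cite{BC,Wang}.

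Certifying recovery properties of a given matrix is harder than recovery itself. Juditsky and Nemirovski \cite{JN} gave certificates that solve one linear program per coordinate, and our audit has a similar form. Chen and d'Orsi \cite{CdO} linked robust regression to the difficulty of certifying that a subspace contains no sparse vector. Our lower bound uses the same link.

\subsection{Differentially Private Regression}

Two datasets of size $N$ are adjacent if they differ in one row.

\begin{defn}[Differential privacy \cite{DMNS,DR}]
A randomized algorithm $\M$ is $(\epsilon,\delta)$-DP if $\Pb[\M(\D)\in E]\le e^\epsilon\,\Pb[\M(\D')\in E]+\delta$ for all adjacent $\D,\D'$ and all events $E$.
\end{defn}

Cai, Wang and Zhang \cite{CWZ} determined the privacy cost of sparse regression at a fixed noise level, up to logarithmic factors. Robust losses are treated in \cite{LMZZ,CYZZ}. Gu and Cai \cite{GC} study the minimax signal strength for private support recovery. Sakata and Tanzawa \cite{SaT} analyze perturbed Lasso estimators under a typical-case measure of privacy.

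The closest work is that of Smith and Thakurta \cite{ST}, which builds on propose-test-release \cite{DL}. They release the value of a function exactly when the dataset is about $k$ changes away from any dataset with a different value. This distance is not known to be efficiently computable in general. They therefore give a subsampling algorithm, which loses a factor $k$, and a special test for the Lasso, which needs higher powers of $s$. Our last step is their release step, and our contribution is the score that is fed to it.

Greedy deletion along a ladder of thresholds comes from Brown, Hopkins and Smith \cite{BHS} and from the least squares algorithm of \cite{ISSP}. The latter uses closed-form update formulas and requires leverage scores of order $1/k^2$, hence $N\gtrsim k^2p$. We use no update formula and no leverage condition.

Georgiev and Hopkins \cite{GH} derived computational lower bounds for private sparse estimation from robustness. Those bounds apply to algorithms with extremely small failure probability. Ours only needs the failure probability to tend to zero, and it allows inverse-polynomial $\delta$. Table \ref{tab} summarizes the comparison.

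\begin{table}[ht]
\centering\small
\caption{Sample sizes required by the guarantees of $(\epsilon,\delta)$-DP methods for noiseless Gaussian measurements. Here $d\asymp s\log(p/s)$ is the non-private threshold.}\label{tab}
\begin{tabular}{l|cccc}
\hline\hline
Method & Sample size & Exact output & Efficient & Attains $d$\\
\hline
Noisy hard thresholding \cite{CWZ} & $\gtrsim s\log p/\epsilon$ & no & yes & no\\
Stable least squares \cite{ISSP} & $\gtrsim k^2p$ & no & yes & no\\
Subsampling \cite{ST} & $O(kd)$ & yes & yes & no\\
Exhaustive test \cite{DL,ST} & $2s+2k$ & yes & no & --\\
LATTE & $d+\widetilde O(\sqrt d+\min\{k^2,k\sqrt d\})$ & yes & yes & yes\\
\hline\hline
\end{tabular}
\end{table}

\section{Problem and Algorithm}\label{sec:alg}

\subsection{Problem Formulation}

A dataset $\D$ consists of rows $(x_i,y_i)\in\R^p\times\R$, $i\in[N]$, and $X$ is the matrix with rows $x_i^\top$. Privacy must hold for all datasets. Accuracy will be studied in the model $y=X\beta^*+e$.

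Let $R:\R^p\to[0,\infty)$ be a public convex penalty with bounded sublevel sets. The main example is $R(\beta)=\lambda\|\beta\|_1$. For a set of rows $A\subseteq[N]$, put
\[
F_A(\beta)=\sum_{i\in A}|y_i-x_i^\top\beta|+R(\beta),\qquad G_A=F_A-\min F_A .
\]
The penalized LAD estimator minimizes $F=F_{[N]}$, and we write $G=G_{[N]}$. Throughout, $0<\epsilon<1$, $0<\delta\le1/4$, and
\[
k=2+2\Big\lceil\frac1\epsilon\log\frac1{2\delta}\Big\rceil\le N .
\]

\subsection{Proposed Algorithm}

The estimates reachable by deleting up to $t$ rows form a complicated set. We enclose it in a convex set that can be computed. For a nonempty compact $K\subset\R^p$, define its widths
\[
w_i(K)=\max_{\beta,\beta'\in K}x_i^\top(\beta-\beta'),\qquad w_A(K)=\max_{i\in A}w_i(K),\qquad w_\emptyset(K)=0 .
\]
The loss of row $i$ varies by at most $w_i(K)$ over $K$.

\begin{defn}[Flat sets]
A nonempty compact set $K$ is \emph{$t$-flat for $A$} if $\max_KG_A\le t\,w_A(K)$. We write $L_t(A)$ for the union of all such sets.
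\end{defn}

Informally, the objective is so flat on $K$ that $t$ rows could outweigh it. The sets $L_t(A)$ increase with $t$, and $L_0(A)$ is the set of minimizers of $F_A$. For each $i\in A$, consider the convex program
\begin{equation}\label{eq:H}
H_i(A,t)=\sup_{\eta,\beta,\beta'}\big\{\eta:\ G_A(\beta)\le\eta,\ \ G_A(\beta')\le\eta,\ \ \eta\le t\,x_i^\top(\beta-\beta')\big\}\in[0,\infty].
\end{equation}
Lemma \ref{lem:level} shows that $L_t(A)$ is the sublevel set $\{G_A\le\max_{i\in A}H_i(A,t)\}$.

The algorithm looks for a large set $A$ for which $L_t(A)$ is \emph{small}. It has two release rules, which differ in the meaning of this word. Let $[l_\ell,u_\ell]$ be the range of coordinate $\ell$ over a compact convex set $L$. Unbounded sets are never small.
\begin{itemize}
\item \textbf{Exact rule.} Fix a nondecreasing function $\chi:\R\to\R$, applied coordinatewise. The default is the identity. The set $L$ is small if $\chi(l_\ell)=\chi(u_\ell)$ for all $\ell$. The release is the common value of $\chi$ on $L$.
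\item \textbf{Gaussian rule.} Fix $\rho>0$. The set $L$ is small if $\sum_\ell(u_\ell-l_\ell)^2\le\rho^2$. The release is a point of $L$ plus $\Nc\big(0,8\rho^2\epsilon^{-2}\log(1.25/\delta)I_p\big)$ noise.
\end{itemize}
Under both rules, a compact convex subset of a small set is small. Finally, define release probabilities by
\[
\pi(0)=0,\qquad \pi(a)=\tfrac12e^{-\epsilon(k/2-a)}\quad(1\le a\le k/2),\qquad \pi(a)=1-\pi(k-a)\quad(k/2<a\le k).
\]

\begin{algorithm}[ht]
\caption{Level-set Audit, Test, Then Emit (LATTE)}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Data $\{x_i,y_i\}_{i=1}^N$, penalty $R$, privacy parameters $\epsilon,\delta$, release rule.
\FOR{$a=k,k-1,\dots,1$}
\STATE Set $A=[N]$;
\FOR{$j=0,1,\dots,k-a$}
\STATE Set $t=k+2a+j$. Solve \eqref{eq:H} for every $i\in A$, and set $L=L_t(A)$;
\IF{$L$ is small}
\STATE With probability $\pi(a)$ output the release from $L$, and otherwise output $\bot$. Stop;
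\ENDIF
\STATE Remove from $A$ an index with the largest $H_i(A,t)$;
\ENDFOR
\ENDFOR
\STATE Output $\bot$.
\end{algorithmic}
\end{algorithm}

\begin{rem}
LATTE solves $O(k^2(N+p))$ convex programs. For the $\ell_1$ penalty these are linear programs, so on rational data they can be solved exactly in polynomial time. For real data or other penalties we use the usual idealization of exact arithmetic and exact convex optimization.
\end{rem}

\section{Main Theoretical Results}\label{sec:theory}

Theorems \ref{thm:dp} and \ref{thm:instance} assume nothing about the data. The statistical results use the following design and one of two error models.

\begin{assum}\label{as:design}
The covariates are independent $\Nc(0,\Sigma)$ vectors, where $\Sigma\succeq\phi^2I_p$ for some $\phi>0$. The error vector $e$ is independent of $X$.
\end{assum}

\begin{assum}\label{as:sparse}
At most $m\le N-1$ entries of $e$ are nonzero. Their positions and values are arbitrary.
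\end{assum}

\begin{assum}\label{as:dense}
The entries of $e$ are i.i.d.\ with median zero and with density at least $c_0/\sigma$ on $[-\sigma,\sigma]$, for some $c_0,\sigma>0$.
\end{assum}

Assumption \ref{as:sparse} is the setting of exact recovery. Assumption \ref{as:dense} requires no moments, and it covers the normal, Student and Cauchy errors considered in \cite{LMZZ}.

\subsection{Privacy Guarantee}

For $a\in[k]$, call $A\subseteq[N]$ a \emph{certificate of level $a$} if
\[
j:=N-|A|\le k-a\qquad\text{and}\qquad L_{k+2a+j}(A)\text{ is small}.
\]
The \emph{score} of a dataset is the largest level of a certificate, or $0$ if there is none. The proof of privacy has two parts. First, deleting a row and lowering $t$ by one can only shrink $L_t(A)$, so the score has sensitivity one. Second, although the score is a maximum over exponentially many subsets, the greedy deletions of Algorithm \ref{alg} compute it exactly.

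\begin{thm}\label{thm:dp}
Algorithm \ref{alg} is $(\epsilon,\delta)$-DP under the exact rule and $(2\epsilon,2\delta)$-DP under the Gaussian rule. If $L_{3k}([N])$ is small, it outputs the release from this set with probability one.
\end{thm}

\begin{rem}
The proof uses only that each loss is a nonnegative, convex, $1$-Lipschitz function of $x_i^\top\beta$. Theorem \ref{thm:dp} therefore also holds for the quantile, Huber, hinge and logistic losses.
\end{rem}

\subsection{Statistical Accuracy}

Unless stated otherwise, we use the exact rule with $\chi$ the identity. We begin with a guarantee for each individual dataset.

\begin{thm}\label{thm:instance}
Suppose that $F$ has a unique minimizer $\widehat\beta$. Suppose also that, for every $i\in[N]$ and $y\in\R$, $\widehat\beta$ remains a minimizer after $7k$ copies of $(x_i,y)$ are appended to the data. Then LATTE outputs $\widehat\beta$ with probability one.
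\end{thm}

\begin{rem}
The hypothesis holds whenever no $7k$ added observations can change the estimate. LATTE therefore matches the exhaustive stability test for this estimator on every dataset, up to a constant factor in $k$, without computing the distance to instability. For example, if all covariates lie in $[-1,1]$ and $G(\beta)\ge\mu\|\beta-\widehat\beta\|_1$ for all $\beta$, then $\mu\ge7k$ suffices in any dimension.
\end{rem}

For $n\ge0$ and $v\ge1$, let $q(n,v)$ be the probability that the \emph{non-private} estimator with penalty $R$ fails to have $\beta^*$ as its unique solution, given $n$ exact and $v$ corrupted observations under Assumption \ref{as:design}. Lemma \ref{lem:q} shows that this probability does not depend on the values of the errors. Our main statistical result says that privacy costs no more than $169k^2$ outliers.

\begin{thm}\label{thm:outliers}
Suppose Assumptions \ref{as:design} and \ref{as:sparse} hold, and put $\bar q=q(N-m-1,\ m+169k^2)$.
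\begin{enumerate}
\item[(a)] LATTE outputs $\beta^*$ exactly with probability at least $1-4N\bar q$.
\item[(b)] Suppose instead that $y=X\beta^*+e+\xi$, where $\xi$ is arbitrary with $\|\xi\|_1\le\omega$. Use the Gaussian rule with $\rho=\sqrt p\,\omega/(k\phi)$. With probability at least $1-(4N+14)\bar q$ over the data, LATTE outputs a vector $\widetilde\beta$ with $\E\|\widetilde\beta-\beta^*\|_2\le Cp\,\omega/\phi$, where the expectation is over the added noise.
\end{enumerate}
\end{thm}

\begin{rem}
If $k=o(\sqrt N)$, the additional outliers are a vanishing fraction of the sample. So, for every penalty and every covariance, LATTE succeeds throughout the interior of the region of sampling ratios and outlier fractions in which the non-private failure probability is $o(1/N)$. Part (b) shows that, in the same region, the error tends to zero with the dense noise. We do not claim that its factor $p$ is optimal.
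\end{rem}

The next theorem makes the sample size explicit.

\begin{thm}\label{thm:threshold}
Suppose Assumptions \ref{as:design} and \ref{as:sparse} hold with $\Sigma=I_p$. Let $f$ be a norm, let $\tau>0$, and let $d\ge\max\{d(\tau),\log N\}$ with $d(\tau)$ as in \eqref{eq:d}. Put $n=N-m$, $v=m+169k^2$ and $z=\sqrt{8\log N}$. Take
\[
R=\lambda f,\qquad \lambda=\tau\sqrt{v+(\sqrt{n-2}-z)^2/z^2}.
\]
If
\begin{equation}\label{eq:n}
n\ge d+C\sqrt{d\log N}+C\min\big\{v\log N,\ \sqrt{vd\log N}\big\},
\end{equation}
then $\bar q\le8N^{-3}$, and LATTE outputs $\beta^*$ with probability at least $1-32N^{-2}$.
\end{thm}

\begin{rem}
Take $m=0$, $k=o(\sqrt{N/\log N})$ and $\inf_\tau d(\tau)\gg\log N$. Then $N=(1+o(1))\inf_\tau d(\tau)$ suffices. For the $\ell_1$ norm this is the Donoho--Tanner threshold, and for the nuclear norm it is the threshold for low-rank matrix recovery. Since \eqref{eq:dl1} increases with $s$, the choice of $\lambda$ for the largest sparsity allowed by $N$ works for all smaller sparsities.

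With outliers, $\tau=\sqrt{2\log p}$ gives $d(\tau)\le2s\log p+s+1$ for the $\ell_1$ norm. Hence $\widetilde O(s+\sqrt{sm}+k\sqrt s)$ exact observations suffice, even if they are a minority of the sample.
\end{rem}

We now let every response be noisy. Exact release is still possible for the signed support.

\begin{thm}\label{thm:support}
Suppose Assumptions \ref{as:design} and \ref{as:dense} hold, the diagonal entries of $\Sigma$ are at most one, and $\beta^*$ has $s\ge1$ nonzero entries. Take $R(\beta)=\lambda\|\beta\|_1$ with $\lambda=48(\sqrt N+k)\sqrt{\log(Np)}$, and use the exact rule with $\chi(u)=\sign(u)\mathbf 1\{|u|>\theta\}$. Put
\[
r_N=C_1\bigg(\sqrt{\frac{s\log(Np)}N}+\frac{k\sqrt{s\log(Np)}}N\bigg),
\]
where $C_1$ depends only on $c_0$ and $\phi$. If $r_N\le1$ and $\sigma r_N\le\theta\le\frac12\min_{\beta^*_\ell\ne0}|\beta^*_\ell|$, then LATTE outputs $\sign(\beta^*)$ with probability at least $1-4/N$.
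\end{thm}

\begin{rem}
The quantity $r_N$ has the form of the rate in \cite{LMZZ}, with $\sqrt p$ replaced by $\sqrt s$ up to logarithmic factors. The algorithm uses the same $\ell_1$ penalty, does not know $s$, and allows $p\gg N$. This is consistent with the estimation lower bound of \cite{CWZ}, because the output is discrete. The point of Theorem \ref{thm:support} is its sample size $\widetilde O(s+k\sqrt s)$. We do not claim that its condition on the signal strength is optimal.
\end{rem}

\subsection{Computational Limit}

We rely on the following conjecture. Mao and Wein \cite{MW} proved a low-degree lower bound that supports it, and showed that a spectral method succeeds when $\gamma s\ll\sqrt N$.

\begin{conj}[Planted sparse vector]\label{conj}
Fix $c>0$, and let $s\le N/2$ and $\gamma\le1/2$ satisfy $\gamma s\ge N^{1/2+c}$. Under the null hypothesis, $Z\in\R^{N\times s}$ has independent $\Nc(0,1)$ entries. Under the alternative, the entries of the first column are instead $0$ with probability $1-\gamma$ and $\Nc(0,1/\gamma)$ otherwise, and the matrix is then multiplied on the right by a uniformly random orthogonal matrix. No polynomial-time test distinguishes the two with both error probabilities tending to zero.
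\end{conj}

\begin{thm}\label{thm:lower}
Let $\Sigma=I_p$ and $e=0$.
\begin{enumerate}
\item[(a)] Assume Conjecture \ref{conj}. Let $\delta\le\epsilon^2/16$, $s\le\min\{p,N/2\}$, $p\le N^{O(1)}$, and $sk\ge N^{3/2+c}$ for a fixed $c>0$. Then no polynomial-time $(\epsilon,\delta)$-DP algorithm achieves $\|\widetilde\beta-\beta^*\|_2\le1$ with probability $1-o(1)$ uniformly over $s$-sparse $\beta^*$.
\item[(b)] If $N\ge2s+2k$, an $(\epsilon,\delta)$-DP algorithm with no time limit recovers every $s$-sparse $\beta^*$ with probability one.
\end{enumerate}
\end{thm}

\begin{rem}
If $k=s^{1/2+c}$ with $0<c<1/2$, then $(2+o(1))s$ observations suffice in principle, but efficient algorithms need $s^{1+2c/3-o(1)}$.

The exponent in Theorem \ref{thm:outliers} is therefore optimal under Conjecture \ref{conj}. Suppose that an efficient private algorithm satisfied part (a) of that theorem with $k^{2-c}$ in place of $k^2$. The proof of Theorem \ref{thm:threshold}, with the $\ell_1$ norm, $p=s=\lfloor N/4\rfloor$ and $\tau=1$, would then give recovery at $k\asymp N^{1/2+c/5}$. This contradicts Theorem \ref{thm:lower}(a).
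\end{rem}

\section{Conclusion}\label{sec:conclusion}

We have shown that the exact stability of penalized LAD regression can be tested privately and efficiently. As a result, privacy costs at most $O(k^2)$ random outliers, and it leaves the phase transition for exact recovery unchanged until $k$ approaches $\sqrt N$. Under the planted sparse vector conjecture, this range cannot be extended by a polynomial factor.

Two questions remain open. When $k\gg\sqrt s$, our upper bound $\widetilde O(k\sqrt s)$ and the conditional lower bound $(sk)^{2/3}$ do not match. Under dense noise we have proved stability and support recovery, but not the minimax estimation error for $N\ll s/\epsilon$.

\appendix
\section{Supplementary Material: Proofs}

\subsection{Properties of flat sets}

Each $F_A$ is convex and finite and has compact sublevel sets. In particular, it attains its minimum.

\begin{lem}\label{lem:level}
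Let $A\ne\emptyset$, let $i$ maximize $H_i(A,t)$ over $A$, and put $H=H_i(A,t)$. Then $L:=L_t(A)$ equals $\{G_A\le H\}$. If $H<\infty$, then $H=t\,w_i(L)=t\,w_A(L)$.
\end{lem}

\begin{proof}
If $K$ is $t$-flat, then $\eta=\max_KG_A$ is feasible in \eqref{eq:H} for a row attaining $w_A(K)$. Hence $K\subseteq\{G_A\le H\}$. Conversely, if $\eta$ is feasible for some row, then $\{G_A\le\eta\}$ is $t$-flat. If $H=\infty$, these sets cover $\R^p$. If $H<\infty$, then $H$ itself is feasible for row $i$, by compactness. This proves the first claim.

When $H<\infty$, feasibility gives $H\le t\,w_i(L)\le t\,w_A(L)=:\eta'$. Since $G_A\le H\le\eta'$ on $L$, the value $\eta'$ is feasible for a row attaining $w_A(L)$. Thus $\eta'\le H$.
\end{proof}

\begin{lem}[Deleting rows]\label{lem:delete}
If $B\subseteq A$ and $t\ge0$, then $L_t(B)\subseteq L_{t+|A\setminus B|}(A)$.
\end{lem}

\begin{proof}
Let $K$ be $t$-flat for $B$, let $\beta_A$ minimize $F_A$, and put $K'=K\cup\{\beta_A\}$. For $\beta\in K$,
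\[
G_A(\beta)=F_A(\beta)-F_A(\beta_A)\le F_B(\beta)-F_B(\beta_A)+|A\setminus B|\,w_A(K').
\]
Moreover, $F_B(\beta)-F_B(\beta_A)\le G_B(\beta)\le t\,w_B(K)\le t\,w_A(K')$. Since $G_A(\beta_A)=0$, the set $K'$ is $(t+|A\setminus B|)$-flat for $A$.
\end{proof}

The next lemma is a partial converse. It says that a greedy deletion either removes a row outside $B$ or was not needed.

\begin{lem}[Adding rows]\label{lem:add}
Let $B\subset A$ and $r=|A\setminus B|$, with $1\le r\le t$. Suppose that $L_{t+r}(B)$ is bounded. If an index $i$ maximizing $H_i(A,t)$ over $A$ belongs to $B$, then $L_t(A)\subseteq L_{t+r}(B)$.
\end{lem}

\begin{proof}
We first show that $H=H_i(A,t)$ is finite. The losses are nonnegative, so $G_B\le G_A+c$ with $c=\min F_A-\min F_B\ge0$. Let $(\eta,\beta,\beta')$ be feasible in \eqref{eq:H} with $\eta\ge tc/r$. Then
\[
\max\{G_B(\beta),G_B(\beta')\}\le\eta+c\le\frac{t+r}t\,\eta\le(t+r)\,x_i^\top(\beta-\beta').
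\]
As $i\in B$, the set $\{\beta,\beta'\}$ is $(t+r)$-flat for $B$, so it lies in the bounded set $L_{t+r}(B)$. This bounds $\eta\le t\,x_i^\top(\beta-\beta')$, and hence $H<\infty$.

Put $L=L_t(A)$ and $W=w_A(L)$. By Lemma \ref{lem:level} and $i\in B$, we have $H=tW$ and $w_B(L)=W$. Let $\beta_B$ minimize $F_B$. Lemma \ref{lem:delete} gives $\beta_B\in L_r(A)\subseteq L$. Therefore, for every $\beta\in L$,
\[
G_B(\beta)=F_B(\beta)-F_B(\beta_B)\le F_A(\beta)-F_A(\beta_B)+rW\le H+rW=(t+r)\,w_B(L).
\]
So $L$ is $(t+r)$-flat for $B$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:dp}}

\emph{Step 1: the algorithm computes the score.} If the inner loop stops at level $a$, its current set is a certificate of level $a$. Conversely, let $B$ be a certificate of level $a$, with $j^*=N-|B|$. We claim that $A\supseteq B$ at every step $j\le j^*$ that the inner loop reaches.

This holds at $j=0$. Suppose it holds at some $j<j^*$. Put $t=k+2a+j$ and $r=j^*-j\le k\le t$. Then $L_{t+r}(B)$ is small. If the index to be removed were in $B$, Lemma \ref{lem:add} would show that $L_t(A)$ is small, and the loop would have stopped. So the removed index is outside $B$, which proves the claim.

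At $j=j^*$ we have $A=B$, so the loop stops by then. Hence the algorithm stops at the level equal to the score, and it outputs $\bot$ if the score is zero. In particular, if $L_{3k}([N])$ is small, it stops at its first step and releases with probability $\pi(k)=1$.

\emph{Step 2: the score has sensitivity one.} Let $\D,\D'$ differ in row $i$, and let $A$ be a certificate of level $a\ge2$ for $\D$, with $j=N-|A|$. If $i\notin A$, then $A$ is also a certificate of level $a$ for $\D'$. If $i\in A$, then $A\setminus\{i\}$ omits $j+1\le k-(a-1)$ rows, and Lemma \ref{lem:delete} gives
\[
L_{k+2(a-1)+(j+1)}(A\setminus\{i\})\subseteq L_{k+2a+j}(A).
\]
The left side is the same for both datasets. So $A\setminus\{i\}$ is a certificate of level $a-1$ for $\D'$. By symmetry, the two scores differ by at most one.

\emph{Step 3: the two small sets intersect.} Suppose both scores are positive. Let $A,A'$ be the certificates found on $\D,\D'$, with small sets $L,L'$. Put $B=(A\cap A')\setminus\{i\}$, so that $F_B$ is the same for both datasets. Each certificate omits at most $k-1$ rows, so $|A\setminus B|\le k$ and $|A'\setminus B|\le k$. Both sets are computed with $t\ge k$, so by Lemma \ref{lem:delete} every minimizer of $F_B$ lies in $L\cap L'$. Under the exact rule, the two releases are therefore equal. Under the Gaussian rule, their centers are within distance $2\rho$.

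\emph{Step 4: the decision to release is private.} The function $\pi$ is nondecreasing, and
\[
\pi(a+1)\le e^\epsilon\pi(a)+\delta\qquad(0\le a<k).
\]
For $a=0$ and $a=k-1$, this follows from $\pi(1)\le\delta$. For $1\le a<k/2$, it follows from the definition. For $k/2\le a\le k-2$,
\[
\pi(a+1)-\pi(a)=(1-e^{-\epsilon})(1-\pi(a))\le(e^\epsilon-1)\pi(a).
\]
Since $1-\pi(a)=\pi(k-a)$, the corresponding bounds hold for the probability of $\bot$. By Step 2, the decision is $(\epsilon,\delta)$-DP.

If one score is zero, the other is at most one, and the two output laws are within total variation distance $\delta$. If both scores are positive, Step 3 completes the proof for the exact rule. For the Gaussian rule, we compose the decision with the Gaussian mechanism of sensitivity $2\rho$ \cite[Theorem A.1]{DR}. \qed

\subsection{Proof of Theorem \ref{thm:instance}}

Let $F'(h)$ be the directional derivative of $F$ at $\widehat\beta$. Applying the hypothesis with $y=x_i^\top\widehat\beta\pm1$ gives $F'(h)\ge7k|x_i^\top h|$ for all $i$ and $h$. By convexity,
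\begin{equation}\label{eq:sharp}
G(\beta)\ge7k\,\|X(\beta-\widehat\beta)\|_\infty\qquad\text{for all }\beta.
\end{equation}
Let $K$ be $3k$-flat for $[N]$, and put $\eta=\max_KG$. By \eqref{eq:sharp}, $w_{[N]}(K)\le2\eta/(7k)$. Flatness then gives $\eta\le6\eta/7$, so $\eta=0$ and $K=\{\widehat\beta\}$. Thus $L_{3k}([N])=\{\widehat\beta\}$, and Theorem \ref{thm:dp} applies. \qed

\subsection{Proof of Theorem \ref{thm:outliers}}

From now on, directional derivatives are taken at $\beta^*$. We have $R'(h)=\max_{u\in\partial R(\beta^*)}u^\top h$ and
\begin{equation}\label{eq:deriv}
F'(h)=\sum_{i:\,e_i=0}|x_i^\top h|-\sum_{i:\,e_i\ne0}\sign(e_i)\,x_i^\top h+R'(h).
\end{equation}

\begin{lem}\label{lem:q}
Let $x_0,x_1,\dots,x_n$ be independent $\Nc(0,\Sigma)$ vectors. Then
\begin{equation}\label{eq:q}
q(n,v)=\Pb\Big[\exists h\ne0:\ \sum_{i=1}^n|x_i^\top h|+\sqrt v\,x_0^\top h+R'(h)\le0\Big].
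\end{equation}
Moreover, $q(n,v)\le2q(n',v')$ whenever $n\ge n'$ and $1\le v\le v'$.
\end{lem}

\begin{proof}
Given $e$, the $v$ corrupted rows in \eqref{eq:deriv} add up to a vector distributed as $\sqrt v\,x_0$. Define the compact convex set
\[
Q=\Big\{\sum_{i=1}^nu_ix_i:\ \|u\|_\infty\le1\Big\}+\partial R(\beta^*).
\]
The event in \eqref{eq:q} says that $-\sqrt v\,x_0$ is not in the interior of $Q$. If this point is in the interior, then $\beta^*$ is the unique minimizer. If it is outside $Q$, then $\beta^*$ is not a minimizer. The boundary of $Q$ has Gaussian measure zero, so \eqref{eq:q} follows.

By \eqref{eq:q}, $q$ is nonincreasing in $n$. Now condition on $Q$. If $0$ is in the interior of $Q$, failure at $v$ implies failure at $v'$, by convexity. Otherwise the interior of $Q$ lies in an open halfspace bounded by a hyperplane through $0$, and failure at $v'$ has conditional probability at least $1/2$. In both cases, the conditional failure probability at $v$ is at most twice that at $v'$.
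\end{proof}

\emph{Part (a).} Condition on $e$, and let $F'_{-i}$ be \eqref{eq:deriv} without row $i$. For each choice of sign, the random function $h\mapsto F'_{-i}(h)\pm13k\,x_i^\top h$ has the law of the function in \eqref{eq:q}, for some $n\ge N-m-1$ and $1\le v\le m+169k^2$. Indeed, $x_i$ is independent of the other rows, so the new linear term adds $169k^2$ to $v$.

By Lemma \ref{lem:q} and a union bound over $i$ and the sign, with probability at least $1-4N\bar q$ we have $F'_{-i}(h)>13k|x_i^\top h|$ for all $i$ and all $h\ne0$. Since $F'(h)\ge F'_{-i}(h)-|x_i^\top h|$, this implies
\begin{equation}\label{eq:12k}
F'(h)>12k\,\|Xh\|_\infty\qquad\text{for all }h\ne0.
\end{equation}
So $\beta^*$ is the unique minimizer and \eqref{eq:sharp} holds. The proof of Theorem \ref{thm:instance} now applies.

\emph{Part (b).} Let $F^0$ be the objective for the responses $X\beta^*+e$, and let $F'$ continue to denote its derivative \eqref{eq:deriv}. Suppose that $F'(h)<12k\phi\|h\|_2$ for some $h$. For a fresh $x_0\sim\Nc(0,\Sigma)$, we then have $F'(h)+12k\,x_0^\top h\le0$ with conditional probability at least $\Pb[\Nc(0,1)\le-1]>1/7$. By Lemma \ref{lem:q}, the unconditional probability that this inequality holds for some $h\ne0$ is at most $2\bar q$. Hence $F'(h)\ge12k\phi\|h\|_2$ for all $h$, except with probability $14\bar q$.

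Work on this event and on \eqref{eq:12k}, and put $S(h)=\max\{\|Xh\|_\infty,\phi\|h\|_2\}$. Since $|F-F^0|\le\omega$ everywhere,
\[
G(\beta^*+h)\ge F(\beta^*+h)-F(\beta^*)\ge12k\,S(h)-2\omega .
\]
Let $K$ be $3k$-flat for $[N]$, and let $S^*$ be the maximum of $S(\beta-\beta^*)$ over $K$. Flatness gives $12kS^*-2\omega\le6kS^*$, so $S^*\le\omega/(3k)$. Thus $L_{3k}([N])$ lies in the Euclidean ball of radius $\omega/(3k\phi)$ around $\beta^*$, and it is small. The added noise has standard deviation at most $Ck\rho=C\sqrt p\,\omega/\phi$ in each coordinate, which gives the claim. \qed

\subsection{Proof of Theorem \ref{thm:threshold}}

We use Gordon's comparison theorem in the following form \cite{Gordon,TOH}. Let $U,V$ be compact, let $\psi$ be continuous, and let the matrix $\Gamma$ and the vectors $g,g'$ have independent standard normal entries. Then
\begin{equation}\label{eq:gordon}
\Pb\Big[\min_{h\in V}\max_{u\in U}\ u^\top\Gamma h+\psi(h)\le0\Big]\le2\,\Pb\Big[\min_{h\in V}\max_{u\in U}\ \|h\|_2\,g^\top u+\|u\|_2\,g'^\top h+\psi(h)\le0\Big].
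\end{equation}
Take $V$ to be the unit sphere, $U=[-1,1]^{n-1}\times\{\sqrt v\}$ and $\psi=R'$. By \eqref{eq:q}, the left side is $\bar q$.

Put $b=\sqrt{n-2}-z$, $\alpha=b/z$ and $\nu=\sqrt{\alpha^2+v}$, so that $\lambda=\tau\nu$. Also put
\[
\bar d=(\sqrt d+2z)^2,\qquad E=\min\{vz^2,\ z\sqrt{v\bar d}\}.
\]
We have $(\sqrt{\bar d+E}+z)^2\le(\sqrt d+3z)^2+z^2+2E$. Since $d\ge\log N$, condition \eqref{eq:n} with $C$ large therefore implies $b>\sqrt{\bar d+E}$. Whichever term attains the minimum in $E$, it follows that $b^2(b^2-\bar d)>vz^2\bar d$. This rearranges to
\begin{equation}\label{eq:ab}
\alpha b>\nu(\sqrt d+2z).
\end{equation}

Write $g=(\bar g,g_0)$ with $\bar g\in\R^{n-1}$. We have $\E\|\bar g\|_2\ge\sqrt{n-2}$ and $e^{-z^2/2}=N^{-4}$. By Gaussian concentration, the three inequalities
\[
\|\bar g\|_2\ge b,\qquad\|g\|_\infty\le z,\qquad\dist\big(-g',\tau\partial f(\beta^*)\big)\le\sqrt d+z
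\]
all hold, except with probability $(2N+2)N^{-4}\le4N^{-3}$. On this event, $u=(\alpha\bar g/\|\bar g\|_2,\sqrt v)$ belongs to $U$ and has norm $\nu$. For every unit vector $h$,
\[
g^\top u+\nu\,g'^\top h+R'(h)\ \ge\ \alpha b-\sqrt v\,z-\nu\dist\big(-g',\tau\partial f(\beta^*)\big)\ \ge\ \alpha b-\nu(\sqrt d+2z).
\]
The right side is positive by \eqref{eq:ab}. Hence \eqref{eq:gordon} gives $\bar q\le8N^{-3}$, and Theorem \ref{thm:outliers}(a) completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:support}}

The growth bound below follows the usual analysis of penalized LAD \cite{BC,Wang}. The objective is homogeneous in $(y,\beta)$, so we may assume $\sigma=1$. Note that $\phi\le1$. Put
\[
T(h)=\sum_{i=1}^N\big(|e_i-x_i^\top h|-|e_i|\big).
\]
Assumption \ref{as:dense} gives $\E(|e_i-u|-|e_i|)\ge c_0\min\{u^2,|u|\}$ for all real $u$. Also, $|x_i^\top h|\ge\phi\|h\|_2$ with probability at least $0.3$. Therefore
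\[
\E T(h)\ge c_1N\min\{\|h\|_2^2,\|h\|_2\},\qquad c_1=0.3\,c_0\phi^2 .
\]
Put $\varrho=4\lambda\sqrt s/(c_1N)$ and $r=2c_1N\varrho^2/\lambda$. Take $C_1=384/c_1$, so that $r_N=2\varrho$ and $\varrho\le1/2$.

Let $\Delta=\sup_{\|h\|_1\le r}|T(h)-\E T(h)|$. Symmetrization and contraction \cite[Lemma 6.3 and Theorem 4.12]{LT} give, for $\mu>0$ and independent random signs $\varsigma_i$,
\[
\E e^{\mu\Delta}\le\E\exp\Big(4\mu r\Big\|\sum_i\varsigma_ix_i\Big\|_\infty\Big)\le2p\,e^{8\mu^2r^2N}.
\]
Thus $\Pb[\Delta>\lambda r/4]\le2p\,e^{-\lambda^2/(512N)}\le2/N$. In addition, all entries of $X$ are at most $2\sqrt{\log(Np)}$ in absolute value, except with probability $2/N$. We work on the event that both bounds hold.

Sparsity gives $\|\beta^*+h\|_1-\|\beta^*\|_1\ge\|h\|_1-2\sqrt s\|h\|_2$. For $u\ge0$, we also have
\[
2\lambda\sqrt s\,u=\tfrac12c_1N\varrho u\le\tfrac12c_1N\big(\min\{u^2,u\}+\varrho^2\big).
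\]
Combining these facts, for $\|h\|_1\le r$,
\begin{equation}\label{eq:growth}
F(\beta^*+h)-F(\beta^*)\ge\tfrac12c_1N\min\{\|h\|_2^2,\|h\|_2\}+\lambda\|h\|_1-\tfrac12\lambda r .
\end{equation}
When $\|h\|_1=r$, the right side is at least $\lambda r/2$. By convexity, $G(\beta^*+h)\ge\lambda\|h\|_1/2$ whenever $\|h\|_1\ge r$.

Let $K$ be $3k$-flat for $[N]$, and put $r'=\max_K\|\beta-\beta^*\|_1$. Then
\[
\max_KG\le3k\cdot4\sqrt{\log(Np)}\;r'\le\lambda r'/4 .
\]
This rules out $r'\ge r$. So \eqref{eq:growth} applies to every $\beta^*+h\in K$, and it gives $\min\{\|h\|_2^2,\|h\|_2\}\le3\varrho^2<1$. Hence $\|h\|_2<2\varrho=r_N\le\theta$. It follows that $L_{3k}([N])$ is bounded and that $\chi$ equals $\sign(\beta^*)$ on it. Theorem \ref{thm:dp} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

\emph{Part (a).} Since $\delta\le\epsilon^2/16$, we have $k\le4\log(1/\delta)/\epsilon$. If two datasets differ in $j\le k/8$ rows, then $e^{j\epsilon}\le\delta^{-1/2}$, and iterating the definition of privacy gives
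\begin{equation}\label{eq:group}
\Pb[\M(\D)\in E]\le e^{j\epsilon}\,\Pb[\M(\D')\in E]+\delta\,\frac{e^{j\epsilon}-1}{e^\epsilon-1}\le\delta^{-1/2}\,\Pb[\M(\D')\in E]+\frac14 .
\end{equation}

Suppose that an efficient private algorithm $\M$ has the stated accuracy. Put $\gamma=k/(16N)$, so that $\gamma s\ge N^{1/2+c/2}$ for large $N$. Given the matrix $Z$ of Conjecture \ref{conj}, append $p-s$ independent standard Gaussian columns to form $X$. Draw $\beta$ with independent $\Nc(0,16/\delta)$ entries in its first $s$ coordinates and zeros elsewhere. Define
\[
P(X)=\Pb\big[\|\M(X,X\beta)-\beta\|_2\le1\ \big|\ X\big].
\]
Under the null hypothesis, $P(X)\to1$ in probability.

Under the alternative, with probability tending to one there is a unit vector $h$, supported on the first $s$ coordinates, such that $Xh$ has at most $k/8$ nonzero entries. Fix such an $X$. Write $\beta=\beta^\perp+\zeta h$, where $\zeta\sim\Nc(0,16/\delta)$ is independent of $\beta^\perp$. The datasets $(X,X\beta)$ and $(X,X\beta^\perp)$ differ in at most $k/8$ rows. The output $\M(X,X\beta^\perp)$ is independent of $\zeta$, so it lies within distance one of $\beta$ with probability at most $\sqrt\delta/4$. Applying \eqref{eq:group} for each $\beta$ and averaging gives $P(X)\le1/2$.

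We can estimate $P(X)$ from $N$ independent runs and compare the estimate with $3/4$. This test takes polynomial time, and both of its error probabilities tend to zero. That contradicts Conjecture \ref{conj}.

\emph{Part (b).} This is the standard distance test \cite{DL,ST}. Call a dataset \emph{good} if one $s$-sparse vector fits all of its rows and every other $s$-sparse vector misfits more than $2k$ rows. Let $a=(k-j)_+$, where $j$ is the least number of rows of $\D$ that must be changed to make it good. With probability $\pi(a)$, output the vector of a nearest good dataset. Otherwise output $\bot$.

The value $a$ has sensitivity one. If it is positive on two adjacent datasets, their nearest good datasets differ in fewer than $2k$ rows, so they have the same vector. Step 4 of the proof of Theorem \ref{thm:dp} then gives privacy.

For Gaussian $X$, almost surely no nonzero $2s$-sparse vector is orthogonal to $2s$ of the rows. Every $s$-sparse vector other than $\beta^*$ therefore misfits at least $N-2s+1>2k$ rows. The dataset is good, so $a=k$ and the output is $\beta^*$. \qed

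\end{document}
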